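# Random Transformers with Standard Heads Become Universal at Width $\Theta(H^{2L-1}d)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed transformer is *universal* if, through the choice of its input embedding alone, it can exactly simulate every $H$-head, $L$-layer transformer of width $d$. Liu, Andoni and Hsu proved that random attention-only transformers are universal at width $m=O(H^Ld)$, the same width as their explicit construction. Their random heads are exponentially narrower than $m$. We ask what happens at the standard head dimension $m/H$, and determine the threshold up to an absolute constant. Below width $H^{2L-1}d$, a random transformer simulates almost no target, even if its unembedding is also chosen freely. Above a constant multiple of this width, it is universal with high probability. The lower bound makes no assumption on how the simulation works, and both bounds extend to residual connections. Thus random weights cost a factor $\Omega(H^{L-1})$ in width over designed weights, and deleting query and key coordinates from a random transformer can make it universal.

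## 1 Introduction

Liu, Andoni and Hsu [11] introduced universal transformers, whose internal weights are frozen and whose embedding matrix acts as a program. They built one of width $O(H^Ld)$ and showed that random weights almost surely succeed at the same width. This gives theoretical support to experiments of Zhong and Andreas [16], who trained only the embedding and unembedding of randomly initialized transformers.

The random models in [11] have an unusual shape. As the width $m$ grows, their query and key dimension stays equal to that of the target. A standard transformer [15] instead divides its width among its heads, so each head has dimension $k=m/H$. The proof in [11] prescribes every query and key coordinate along every sequence of heads. This requires $m\ge 2H^Lk$, which never holds when $m=Hk$. The standard shape appears in one experiment of [11], but their random universality theorem does not cover it at any width.

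We therefore ask: *is a random transformer of standard shape universal, and at what width?*

**Our contributions.** We answer this question for attention-only transformers, with or without residual connections. The informal statements below are for the case without them.

- **Universality with standard heads.** We prescribe only the inner products of queries and keys. This leads to a system of dependent random quadratic equations, and we show that it has a real solution for every right-hand side.

  **Theorem 1.1** (Informal version of Theorem 3.1). *If $m\ge CH^{2L-1}d$, a Gaussian transformer with head dimension $m/H$ is universal with probability at least $1-e^{-cm/H}$.*

- **A matching lower bound.** We prove that any exact simulation of a generic target must solve this quadratic system.

  **Theorem 1.2** (Informal version of Theorem 4.2). *If $m<H^{2L-1}d$, then almost surely the set of targets that can be simulated has measure zero, even with a target-dependent unembedding.*

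- **The cost of wide heads.** The gap between $H^L$ and $H^{2L-1}$ is caused by the surplus query and key coordinates.

  **Theorem 1.3** (Informal version of Proposition 3.2 and Theorem 4.3). *If each head keeps only $k'$ query and key coordinates, where $9d\le k'\le H^{L-1}d$, the threshold for universality is $\Theta(H^Lk')$.*

### 1.1 Related work

**Frozen and random transformers.** The closest work is [11]. We take from it the definition of universality, the sufficiency of attention matching, and the linear argument behind Proposition 3.2. Its lower bound, $H^{L/2}$, applies to arbitrary weights but assumes attention matching. Ours applies to random weights and needs no such assumption.

Other universality results for random attention use other means of control. Hsu and Lai [10] approximate functions by choosing a prompt. Marcotte and Bruna [12] interpolate finite datasets by choosing the order and gains of frozen blocks. When all weights are trained, larger heads increase expressive power [4]. We find the opposite effect when only the embeddings can change.

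**Systems of quadratic equations.** Real solvability has been studied through spectral criteria [3] and for independent Gaussian polynomials [14]. Our equations are exponentially many products of the same $4HL$ matrices, so they are far from independent. We use an index criterion from geometric control theory [1], together with the classical method of building a common isotropic subspace one vector at a time (see [13]).

**Identifiability.** Recovering a network from the poles of its output goes back to Fefferman [7]. Identifiability of attention is studied in [9], and Ax's transcendence theorem [2] is applied to attention in [12]. We use poles and Ax's theorem to compare two networks of different widths, only one of which is generic.

## 2 Preliminaries

**Notation.** Throughout, $H,L,d\ge2$. Vectors are rows, and $C,c>0$ denote absolute constants that may change from line to line. Set $\rho=1$ if residual connections are present and $\rho=0$ otherwise. Let $I=[H]$ if $\rho=0$ and $I=\{0\}\cup[H]$ if $\rho=1$. Define
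$$b:=|I|=H+\rho,\qquad m^*:=Hb^{2L-2}d .$$

### 2.1 Target transformer

A target $T$ is specified by arbitrary query-key products $W^{l,h}\in\mathbb R^{d\times d}$ and value-output products $M^{l,h}\in\mathbb R^{d\times d}$. On input $X^0=X\in\mathbb R^{n\times d}$ it computes
$$A^{l,h}=\operatorname{softmax}\big(X^{l-1}W^{l,h}(X^{l-1})^\top\big),\qquad X^l=\rho X^{l-1}+\sum_{h=1}^HA^{l,h}X^{l-1}M^{l,h},$$
and returns $T(X)=X^L$. For $\rho=0$ this is the class $\mathrm{TF}_{H,L,d,d}$ of [11], which includes the width-$d$ targets of every head dimension.

### 2.2 Standard simulator

A *standard simulator* has width $m=Hk$, weights
$$R_Q^{l,h},R_K^{l,h},R_V^{l,h}\in\mathbb R^{m\times k},\qquad R_O^{l,h}\in\mathbb R^{k\times m}\qquad(l\in[L],\ h\in[H]),$$
and an unembedding $U\in\mathbb R^{m\times d}$. Given $E\in\mathbb R^{d\times m}$, it runs the recursion above from $\tilde X^0=XE$, with $W^{l,h}$ and $M^{l,h}$ replaced by
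$$B^{l,h}:=R_Q^{l,h}(R_K^{l,h})^\top,\qquad R^{l,h}:=R_V^{l,h}R_O^{l,h}.$$
We write $\tilde A^{l,h}$ for its attention matrices.

The simulator is *Gaussian* if all entries of its weights and of $U$ are independent centered Gaussians, with a positive variance that may depend on the matrix. For $d\le k'\le k$, its *$k'$-pruning* sets all but the first $k'$ columns of each $R_Q^{l,h}$ and $R_K^{l,h}$ to zero.

**Definition 2.1** ([11]). The simulator *simulates* $T$ if there is an $E$ such that $\tilde X^LU=T(X)$ for all $n$ and all $X\in\mathbb R^{n\times d}$. It is *universal* if it simulates every target.

### 2.3 Matching equations

Let $M^{l,0},R^{l,0},A^{l,0},\tilde A^{l,0}$ be identity matrices. For a path $p\in I^l$, put $M_p=M^{1,p_1}\cdots M^{l,p_l}$ and $A_p=A^{l,p_l}\cdots A^{1,p_1}$, and define $R_p$ and $\tilde A_p$ likewise. Unrolling the layers [6, 11] gives
$$X^l=\sum_{p\in I^l}A_pXM_p,\qquad \tilde X^l=\sum_{p\in I^l}\tilde A_pXER_p.\tag{1}$$
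Let $Z_l(E)$ and $\mathbf M_l$ be the vertical stacks of the matrices $ER_p$ and $M_p$, respectively, over $p\in I^l$. The *matching equations* are
$$Z_{l-1}(E)\,B^{l,h}\,Z_{l-1}(E)^\top=\mathbf M_{l-1}W^{l,h}\mathbf M_{l-1}^\top\qquad(l\in[L],\ h\in[H]),\tag{2}$$
$$Z_L(E)\,U=\mathbf M_L.\tag{3}$$
They imply simulation. Indeed, by (1) and induction on $l$, equation (2) makes the logits of the two networks equal. Equation (3) then makes their outputs equal.

## 3 Random universal transformers

### 3.1 Standard heads

**Theorem 3.1** (Standard random universal transformer). *There are absolute constants $C,c>0$ such that a Gaussian standard simulator of width $m\ge Cm^*$ is universal with probability at least $1-e^{-cm/H}$.*

**Proof sketch.** Let $\Phi(E)$ collect the left-hand sides of (2) and (3). Each coordinate of $\Phi$ is homogeneous of degree one or two. Hence $\Phi$ is surjective as soon as it has one zero at which its derivative is surjective. A suitable embedding that makes *all logits vanish* therefore yields programs for all targets at once.

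We build this embedding one vector at a time. Each vector must be a common zero of many quadratic forms. Such a zero exists if every nontrivial combination of the forms has enough positive eigenvalues, which we prove by Gaussian concentration. Sard's theorem then gives surjectivity of the derivative. The full proof is in Appendix B.

Because the logits are matched, the theorem also holds under causal masking.

### 3.2 Pruned heads

For comparison, the linear argument of [11] applies once the heads have been narrowed.

**Proposition 3.2** (Pruned random universal transformer). *If $m\ge5b^Lk'$, the $k'$-pruning of a Gaussian standard simulator is universal almost surely.*

Taking $k'=d$ shows that universal standard simulators *exist* at width $O(b^Ld)$. The pruning pattern depends on neither the weights nor the target.

## 4 Optimality

A simulator might conceivably compute a target using different attention matrices. For generic targets, it cannot.

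**Lemma 4.1** (Simulation forces matching). *For almost every target $T$, the following holds. If a standard simulator of any width, with any weights and any $U$, simulates $T$ using $E$, then (2) and (3) hold after relabeling the heads within each layer.*

**Theorem 4.2** (Lower bound). *Let $m<m^*$, and draw the weights of a standard simulator from any distribution with a density. Almost surely, the set of targets simulated for some choice of $E$ and $U$ has Lebesgue measure zero.*

**Proof sketch.** The last layer contributes $H(b^{L-1}d)^2=dm^*$ equations to (2), while $E$ has $dm$ entries. This count is not yet a proof, because $E$ can create dependencies among the rows of $Z_l(E)$ and so make equations redundant. Appendix D shows that such dependencies cost at least as many degrees of freedom as they save.

The same method measures the cost of each additional query and key coordinate.

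**Theorem 4.3** (Lower bound for pruned heads). *Let $9d\le k'\le k$. The conclusion of Theorem 4.2 holds for the $k'$-pruning whenever*
$$m<\tfrac1{16}Hb^{L-1}\min\{k',\,b^{L-1}d\}.$$

Finally, "with high probability" in Theorem 3.1 cannot be improved to "almost surely".

**Corollary 4.4.** *At every width, a Gaussian standard simulator fails to be universal with positive probability.*

*Proof.* If $R_K^{1,h}=R_Q^{1,h}$ for all $h$ and $[R_Q^{1,1},\dots,R_Q^{1,H}]$ is invertible, then $\sum_hB^{1,h}$ is positive definite. Its symmetric part remains positive definite on an open set of weights. On this set, (2) forces $\operatorname{tr}\sum_hW^{1,h}\ge0$. By Lemma 4.1, almost no target violating this inequality is simulated. ∎

## 5 Conclusion and future work

Random transformers with standard heads become universal at width $\Theta(Hb^{2L-2}d)$, whereas designed or pruned ones need only $O(b^Ld)$. In the standard architecture, generic weights are therefore exponentially worse in the depth than the best weights.

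These results concern exact simulation, without MLPs or normalization, and the lower bounds are for unmasked attention. They do not preclude good accuracy on a particular task at smaller width. The proof of Theorem 3.1 gives neither an efficient algorithm for finding $E$ nor a bound on its norm. We also leave open the sharp constant and the threshold for pruned heads with $k'>b^{L-1}d$.

## A Proof of Proposition 3.2 (pruned heads)

Let $\bar R_Q^{l,h}$ and $\bar R_K^{l,h}$ consist of the retained columns. Define the horizontal concatenations
$$P_L=U,\qquad P_{l-1}=\big[\{\bar R_Q^{l,h},\bar R_K^{l,h}\}_{h\in[H]},\ \{R^{l,h}P_l\}_{h\in I}\big].$$
The matrix $P_l$ has at most $b^{L-l}\big(d+\frac{2Hk'}{b-1}\big)\le5b^{L-l}k'$ columns. This number is at most $k$ for $l\ge1$ and at most $m$ for $l=0$.

Almost surely $P_L$ has independent columns. Suppose $P_l$ does, for some $l\ge1$. Then almost surely so does each $R_O^{l,h}P_l$. Conditional on $P_l$ and these matrices, the blocks $\bar R_Q^{l,h}$, $\bar R_K^{l,h}$ and $R_V^{l,h}R_O^{l,h}P_l$, for $h\in[H]$, have a joint density. So $P_{l-1}$ has independent columns almost surely.

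Consequently $EP_0$ can be prescribed arbitrarily. Choose
$$ER_p\bar R_Q^{l,h}=[M_pW^{l,h},\,0],\qquad ER_p\bar R_K^{l,h}=[M_p,\,0]\qquad(p\in I^{l-1}),$$
and $ER_pU=M_p$ for $p\in I^L$. This gives (2) and (3). ∎

In particular, $E\mapsto Z_L(E)U$ is almost surely surjective when $m\ge5b^Ld$.

## B Proof of Theorem 3.1 (standard random universal transformer)

We prove that $\Phi$ is surjective. Rescaling a weight matrix only rescales coordinates of $\Phi$. We may therefore take the entry variances to be $1/k$ for $R_Q$ and $R_V$, $1/m$ for $R_O$, and $1$ for $R_K$.

Put $s=3\lfloor\delta k\rfloor$, where $\delta$ is a small absolute constant fixed in Lemma B.2. By choosing the constant in the theorem, we may assume
$$s\ge C_1b^{2L-2}d\tag{4}$$
with $C_1$ as large an absolute constant as needed.

For $a\in[H]$, the common left kernel of the matrices $R_V^{1,h}$ with $h\ne a$ has dimension at least $k$. Choose an $s$-dimensional subspace $S_a$ of it, as a measurable function of those matrices only. Call a path *$a$-active* if it is empty or starts with $0$ or $a$. For $e\in S_a$, we have $eR_p=0$ on every other path.

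Let $Z_l^a(e)$ be the stack of the rows $eR_p$ over the $a$-active paths of length $l$, and let $t_l$ be the number of these paths. Then $t_0=1$, and $t_l\le2b^{l-1}$ for $l\ge1$. With $t:=2b^{L-2}$, we have $t_l\le t$ for $l<L$, and
$$N:=H\sum_{l=0}^{L-1}t_l^2\le2Ht^2=8Hb^{2L-4}.\tag{5}$$

### B.1 A criterion for a common zero

The following is a weak form of the index lemma of [1]. We include a proof for completeness.

**Lemma B.1.** *Let $Q_1,\dots,Q_N$ be quadratic forms on a nonzero Euclidean space. If every nontrivial linear combination of them has at least $N$ positive eigenvalues, then they have a common zero on the unit sphere.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Suppose there is no common zero. Both this supposition and the hypothesis survive small perturbations of the forms. By Sard's theorem, after subtracting small multiples of $\|x\|^2$, we may assume that $0$ is a regular value of $(Q_1,\dots,Q_{N-1})$ on the sphere. The zero set $\mathcal Y$ of this map is nonempty by induction.

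Let $v$ minimize $|Q_N|$ on $\mathcal Y$. Changing the sign of $Q_N$ if necessary, assume $Q_N(v)>0$. The first- and second-order Lagrange conditions give a form
$$g=Q_N-\sum_{i<N}\lambda_iQ_i-\mu\|\cdot\|^2$$
that has zero gradient at $v$ and is nonnegative on $T_v\mathcal Y$. Hence $g(v)=0$, so $\mu=Q_N(v)>0$. Moreover $g\ge0$ on $T_v\mathcal Y+\mathbb Rv$, which has codimension $N-1$. Thus $\sum_{i<N}\lambda_iQ_i-Q_N$ has at most $N-1$ positive eigenvalues, a contradiction. ∎

### B.2 Conditioning of the paths

Let $\kappa:=2e^{L/100}$.

**Lemma B.2.** *Fix $a$. With probability at least $1-e^{-ck}$, for all orthonormal $u,w\in S_a$, all $0\le l<L$ and all $h$, the matrices*
$$\begin{bmatrix}Z_l^a(u)\\ Z_l^a(w)\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}Z_l^a(u)\\ Z_l^a(w)\end{bmatrix}R_Q^{l+1,h}$$
*have full row rank and all singular values in $[\kappa^{-1},\kappa]$.*

*Proof.* Condition on $S_a$, which is independent of all weights appearing in these matrices. For a matrix $Y$ with rows $y_p\in S_a$, indexed by the active paths of length $l$, let $\Psi(Y)$ be either $\sum_py_pR_p$ or $\sum_py_pR_pR_Q^{l+1,h}$. It suffices to show that $\|\Psi(Y)\|\in[\kappa^{-1},\kappa]$ whenever $\|Y\|_F=1$ and $\operatorname{rank}Y\le2$. The lemma then follows by taking $y_p=\alpha_pu+\beta_pw$.

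**A fixed $Y$.** Evaluate $\Psi(Y)$ layer by layer, keeping one vector for each remaining path suffix. At layer $i$, first multiply each vector whose next index is $h\ne0$ by $R_V^{i,h}$. Then multiply these vectors by $R_O^{i,h}$, and add all vectors that have the same suffix after layer $i$. Including the final multiplication by $R_Q$, there are at most $2L$ steps, and each uses fresh Gaussian matrices.

Let $\xi$ be the factor by which one step changes the total squared norm. Condition on the earlier steps and take singular value decompositions of the inputs to the Gaussian matrices. This writes $\xi$ as a convex combination of variables $\|\mu+\sigma g\|^2$, where $g$ is standard Gaussian in dimension $\nu\in\{k,m\}$ and $\|\mu\|^2+\nu\sigma^2=1$. For every real $z<k/2$,
$$\mathbb Ee^{z\|\mu+\sigma g\|^2}=(1-2z\sigma^2)^{-\nu/2}\exp\frac{z\|\mu\|^2}{1-2z\sigma^2}\le\Big(1-\frac{2z}\nu\Big)^{-\nu/2}\le\Big(1-\frac{2z}k\Big)^{-k/2}.$$
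The first inequality follows from $\log x\le x-1$. By convexity, $\xi$ obeys the same bound.

Chernoff's inequality now bounds the upper tail of $\xi$ at $y>1$, and its lower tail at $y<1$, by $(ye^{1-y})^{k/2}$. So for an absolute $c_0>0$,
$$\Pr(|\log\xi|>x)\le2e^{-2c_0kx}\qquad(x\ge1/200).$$
Integrating gives $\mathbb E\exp\big(c_0k(|\log\xi|-\frac1{200})_+\big)\le3$, conditionally on the earlier steps. Multiplying over the steps and applying Markov's inequality,
$$\Pr\big(\|\Psi(Y)\|\notin[e^{-L/100},e^{L/100}]\big)\le9^Le^{-c_0kL/100}\le e^{-ckL}.$$

**All $Y$.** Let $\eta=e^{-L/50}/10$. The unit matrices of rank at most two have an $\eta$-net of size at most $(9/\eta)^{2(t+s+1)}\le e^{CLs}$ [5, Lemma 3.1]. For small enough $\delta$, a union bound covers this net and all $(H+1)L$ maps $\Psi$, with failure probability at most $e^{-ck}$.

The difference between $Y$ and its nearest net point is a sum of two matrices of rank at most two and norm at most $\eta$. Hence $\Lambda:=\sup_Y\|\Psi(Y)\|$ satisfies $\Lambda\le e^{L/100}+2\eta\Lambda$, so $\Lambda\le\frac54e^{L/100}$. It follows that $\inf_Y\|\Psi(Y)\|\ge e^{-L/100}-2\eta\Lambda\ge\frac34e^{-L/100}$. ∎

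### B.3 Positive eigenvalues

For $\lambda=(\lambda^{l,h})\in\mathbb R^N$, with $\lambda^{l,h}\in\mathbb R^{t_{l-1}\times t_{l-1}}$, define a quadratic form on $S_a$ by
$$Q_\lambda(e)=\sum_{l,h}\big\langle\lambda^{l,h},\,Z_{l-1}^a(e)B^{l,h}Z_{l-1}^a(e)^\top\big\rangle .$$

**Lemma B.3.** *Fix $a$, and fix all weights except the keys so that the conclusion of Lemma B.2 holds. With probability at least $1-(N+1)e^{-s}$ over the keys, every $Q_\lambda$ with $\lambda\ne0$ has at least $s/24$ positive eigenvalues.*

*Proof.* Fix a unit vector $\lambda$, and let $G$ be the symmetric matrix of $Q_\lambda$ in an orthonormal basis of $S_a$. It is a linear function of the keys, so it is a centered Gaussian matrix.

**Variances.** Within the term $(l,h)$, write $Z(e)=Z_{l-1}^a(e)$ and $Y(e)=Z(e)R_Q^{l,h}$. For orthonormal $u,w\in S_a$,
$$uGw^\top=\frac12\sum_{l,h}\left\langle\begin{bmatrix}Y(u)\\Y(w)\end{bmatrix}^{\!\top}\begin{bmatrix}0&\lambda^{l,h}\\\lambda^{l,h}&0\end{bmatrix}\begin{bmatrix}Z(u)\\Z(w)\end{bmatrix},\ (R_K^{l,h})^\top\right\rangle .$$
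Lemma B.2 gives $\operatorname{Var}(uGw^\top)\ge\kappa^{-4}/2$, and similarly $\operatorname{Var}(wGw^\top)\le\kappa^4$. The upper bound and a $\frac14$-net of the sphere give
$$\Pr\big(\|G\|>C\kappa^2\sqrt s\big)\le e^{-s}.\tag{6}$$

**Expectation.** Write $s=3r$, and let $\Gamma$ be the upper right $r\times2r$ block of $G$. Put $\tau=\theta\sqrt s$, with $\theta<1$ to be chosen. For a fixed unit $w\in\mathbb R^r$, the Gaussian vector $w\Gamma$ has variance at least $\kappa^{-4}/2$ in every direction. Bounding its density gives
$$\Pr(\|w\Gamma\|\le2\tau)\le(C\theta\kappa^2)^{2r}.$$
A net of mesh $\theta/(C\kappa^2)$ on the unit sphere of $\mathbb R^r$ has at most $(C\kappa^2/\theta)^r$ points. Together with (6), this gives
$$\Pr(\sigma_r(\Gamma)<\tau)\le(C\theta\kappa^6)^r+e^{-s}\le\tfrac12\qquad\text{for }\theta=c\kappa^{-6}.$$
So with probability at least $\frac12$, the matrix $G$ has at least $r$ eigenvalues of modulus at least $\tau$. Since $G$ and $-G$ have the same law, the expected number of eigenvalues in $[\tau,\infty)$ is at least $r/4=s/12$.

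**Concentration.** Let $f$ equal $0$ below $\tau/2$, equal $1$ above $\tau$, and be linear in between. Then $\mathbb E\operatorname{tr}f(G)\ge s/12$. By the Hoffman–Wielandt inequality, $\operatorname{tr}f(G)$ is $(2/\theta)$-Lipschitz in $G$ for the Frobenius norm.

For unit vectors $\alpha,\beta$, the linear maps $e\mapsto\alpha Y(e)$ and $e\mapsto\beta Z(e)$ have norm at most $\kappa$. Expanding each $\lambda^{l,h}$ by its singular value decomposition, and writing $\|\cdot\|_*$ for the nuclear norm, we obtain
$$\|G\|_F\le\kappa^2\sum_{l,h}\|\lambda^{l,h}\|_*\|R_K^{l,h}\|_F\le\kappa^2\sqrt t\,\Big(\sum_{l,h}\|R_K^{l,h}\|_F^2\Big)^{1/2}.$$
Thus $\operatorname{tr}f(G)$ is a $C\kappa^8\sqrt t$-Lipschitz function of the keys. Gaussian concentration, (4), and $\kappa^{16}\le C2^{L/2}$ give
$$\Pr\big(\operatorname{tr}f(G)\le s/24\big)\le\exp\Big(-\frac{cs^2}{\kappa^{16}t}\Big)\le e^{-cC_1Ls}.\tag{7}$$
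Outside this event, at least $s/24$ eigenvalues of $G$ exceed $\tau/2$.

**All $\lambda$.** Apply (6) to the $N$ coordinate vectors of $\mathbb R^N$. Except with probability $Ne^{-s}$, the map $\lambda\mapsto G$ is then $C\kappa^2\sqrt{Ns}$-Lipschitz in operator norm. A net of mesh $c\kappa^{-8}/\sqrt N$ on the unit sphere therefore approximates every $G$ to within $\tau/4$. By (4) and (5), the logarithm of its size is at most
$$CN(L+\log N)\le CLb^{2L-2}\le CLs.$$
For large $C_1$, the union of the events (7) over this net has probability at most $e^{-s}$. Weyl's inequality finishes the proof. ∎

### B.4 Completing the proof

Since $H,N\le s$, the conclusions of Lemmas B.2 and B.3 hold for all $a$ with probability at least $1-e^{-ck}$. Assume that they do.

**A nondegenerate zero.** We choose unit vectors $e_{a,i}\in S_a$, for $(a,i)\in[H]\times[d]$, one at a time. We require the next vector $e\in S_a$ to satisfy three conditions.

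1. For every earlier vector $e'=e_{a',i'}$, every $l,h$, and each $J\in\{B^{l,h},\,(B^{l,h})^\top,\,R_Q^{l,h}(R_Q^{l,h})^\top\}$, we have $Z_{l-1}^a(e)\,J\,Z_{l-1}^{a'}(e')^\top=0$.
2. $Z_L^a(e)U=0$.
3. $Z_{l-1}^a(e)B^{l,h}Z_{l-1}^a(e)^\top=0$ for all $l,h$.

Conditions 1 and 2 consist of at most $K:=3N(Hd-1)+2b^{L-1}d$ homogeneous linear equations. By (4) and (5),
$$K+N\le26b^{2L-2}d\le s/24.$$
Restricting a form to the solution space of these equations removes at most $K$ positive eigenvalues. So every $Q_\lambda$ with $\lambda\ne0$ keeps at least $N$, and Lemma B.1 provides a unit vector that also satisfies condition 3.

Let $E_0$ have $i$-th row $\sum_ae_{a,i}$. Then $\Phi(E_0)=0$.

Fix $l,h$, and consider the vectors $e_{a,i}R_pR_Q^{l,h}$, where $p\in I^{l-1}$ is $a$-active. Those with the same $(a,i)$ are independent by Lemma B.2. Those with different $(a,i)$ are orthogonal by condition 1. The rows of $Z_{l-1}(E_0)R_Q^{l,h}$ are sums over disjoint nonempty groups of these vectors, so this matrix has full row rank.

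**The zero is regular.** Fix all weights except the keys. Let $\Omega$ be the relatively open subset of $\{E:Z_L(E)U=0\}$ on which every $Z_{l-1}(E)R_Q^{l,h}$ has full row rank. For $E\in\Omega$, the left-hand sides of (2) form a surjective linear function of the keys. By the parametric form of Sard's theorem, for almost every choice of keys, $0$ is a regular value of these left-hand sides as a function of $E\in\Omega$.

We have shown that $E_0\in\Omega$, and $E\mapsto Z_L(E)U$ is almost surely surjective by Appendix A. Hence, outside a null event, $D\Phi(E_0)$ is surjective. The image of $\Phi$ therefore contains a neighborhood of $0$.

**Rescaling.** Let $(F_2,F_3)$ be any right-hand sides for (2) and (3). For large $z$, there is an $E$ with $\Phi(E)=(F_2/z^2,F_3/z)$. Then $\Phi(zE)=(F_2,F_3)$. ∎

## C Proof of Lemma 4.1 (simulation forces matching)

We use the following theorem.

**Theorem** (Ax [2]). *Let $f_1,\dots,f_r$ be complex power series in several variables, without constant terms and linearly independent over $\mathbb Q$. Then*
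$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ge r+\operatorname{rank}(Df).$$

Regard the heads $g=(l,h)$ as letters. Let $\mathcal W$ be the set of words of length at most $L$, and fix the context length $n=1+d|\mathcal W|\ge4$. Write $\alpha^g_{ij}(X)$ for the logits of the target. The logits of both networks are analytic in $X$ and vanish to second order at $X=0$.

**Generic targets.** We claim that for almost every target, the functions $\alpha^g_{ij}$ are linearly independent over $\mathbb Q$. There are countably many possible relations. By analyticity in the parameters, it is enough to show that no nontrivial relation $\sum_g\langle c^g,\alpha^g\rangle=0$ holds for all targets.

Suppose one does. Take $g=(l,h)$ with $c^g\ne0$ and $l$ maximal. Differentiating in $W^g$ gives $(X^{l-1})^\top c^gX^{l-1}=0$ for all targets and inputs.

- If $\rho=1$, zero value matrices give $X^{l-1}=X$.
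- If $\rho=0$, set every $M^{l',h'}$ to $1/H$ times the identity and every $W^{l',h'}$ to $\beta$ times the identity. As $\beta\to\infty$, we have $X^{l-1}\to X$ on the nonempty open set where $x_ix_i^\top>x_ix_j^\top$ for all $i\ne j$.

In both cases $X^\top c^gX=0$ identically. Since $d\ge2$, this forces $c^g=0$, which proves the claim.

Fix a target that has this independence property and whose matrices $M^{l,h}$ are all invertible. Fix a simulation of it.

**Exponentials as independent variables.** Extend the target logits to a $\mathbb Q$-basis $\gamma_1,\dots,\gamma_r$ of the span of the logits of both networks. Choose an integer $q\ge1$ so that every logit is an integer combination of the $\gamma_\nu/q$, and put $y_\nu=e^{\gamma_\nu/q}$. By (1), all logits lie in $\mathbb R(X,y)$.

Apply Ax's theorem to the $\gamma_\nu/q$ together with the $nd$ entries of $X$. It shows that the $2nd+r$ functions $X_{ia},e^{X_{ia}},y_\nu$ are algebraically independent. Thus $\mathcal R=\mathbb R(X)[y_1^{\pm1},\dots,y_r^{\pm1}]$ is a Laurent polynomial ring. Each row of each $A^g$ uses its own $n$ variables $y_\nu$. In particular, $X$ and the $A^g$ satisfy no algebraic relations beyond those saying that each row of each $A^g$ sums to one.

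**Independence of words.** For $w\in\mathcal W$, let $A_w$ be the corresponding product of target attention matrices. We claim:

$(\ast)$ The columns of all the $A_wX$, together with the all-ones column $\mathbf 1$, are linearly independent over $\mathbb R(X,y)$.

By the previous step, it suffices to verify independence for one choice of $X$ and of stochastic matrices $A^g$. Index the tokens by $\mathcal W\times[d]$ and one additional sink. In $A^g$, let token $(gw,a)$ attend to $(w,a)$, and let all other tokens attend to the sink. Let column $a$ of $X$ be the indicator of $(\varnothing,a)$. Then column $a$ of $A_wX$ is the indicator of $(w,a)$. This proves $(\ast)$.

**Each target head gives a pole.** Fix $g$. By (1), $T(X)$ is affine in $A^g$. It does depend on $A^g$: otherwise, substituting another head's matrix for $A^g$ would express $T(X)$ using words without $g$. That contradicts $(\ast)$, since every $M_p$ is invertible.

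Hence some entry of $T(X)$ depends on some row $i$ of $A^g$. Call the variables of this row $y_1,\dots,y_n$. The entry has the form
$$\frac{\sum_jc_jy_j^q}{D},\qquad D:=\sum_{j=1}^ny_j^q,$$
where the $c_j$ are rational in the remaining variables and are not all equal. Since $n\ge3$, the polynomial $D$ is prime in $\mathcal R$, and the entry has a pole along $D$.

The simulator's output lies in the ring obtained from $\mathcal R$ by inverting its softmax denominators. So $D$ divides one of them, say the denominator $\tilde D$ of row $i'$ of head $g'$.

**The two rows agree.** The Newton polytope of $\tilde D$ has at most $n$ vertices. It has the Newton polytope of $D$, an $(n-1)$-simplex, as a Minkowski summand. It is therefore itself an $(n-1)$-simplex. Every Minkowski summand of a simplex, other than a point, is homothetic to it [8]. Thus $\tilde D$ is a monomial times $\sum_jy_j^{q'}$ for some integer $q'\ge1$.

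This sum must vanish on the complex hypersurface $D=0$. Substitute the curve $(1,\zeta(1+z^q)^{1/q},z,0,\dots,0)$, where $\zeta^q=-1$. Setting $z=0$ gives $\zeta^{q'}=-1$, so $(1+z^q)^{q'/q}=1+z^{q'}$ near $z=0$. Hence $q'=q$. Consequently, for some permutation $\sigma$,
$$\tilde A^{g'}_{i'j}=A^g_{i\sigma(j)}\qquad(j\in[n]).$$

**The two heads agree.** Both networks are equivariant under permutations of the tokens, and the entries of the target's attention matrices are distinct functions. So every permutation that fixes $i'$ and $j$ also fixes $i$ and $\sigma(j)$. Since $n\ge4$, we get $\{i,\sigma(j)\}\subseteq\{i',j\}$ for all $j$. Taking $j=i'$ first, we conclude that $i=i'$ and that $\sigma$ is the identity. Equivariance now gives $\tilde A^{g'}=A^g$.

The map $g\mapsto g'$ is injective. Both networks have $HL$ heads, so it is bijective.

**The equations.** Compare the two expansions (1) of the output, using $(\ast)$. Every target word of length $L$ has a nonzero coefficient, so it also occurs in the simulator. In both networks, such words list one head from each layer in order. Hence $g\mapsto g'$ preserves layers. After relabeling the heads, comparing coefficients gives (3).

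Finally, let $F$ be the difference between the two sides of (2), and let $\mathbf X$ be the horizontal concatenation of the $A_pX$ over $p\in I^{l-1}$. Since $\tilde A^{l,h}=A^{l,h}$, each row of the logit difference $\mathbf XF\mathbf X^\top$ is constant. The matrix $[\mathbf X,\mathbf 1]$ has independent columns by $(\ast)$. Therefore $\mathbf XF=0$, and so $F=0$. ∎

## D Proofs of Theorems 4.2 and 4.3 (lower bounds)

Fix a target with invertible $M^{l,h}$, and fix a labeling of its heads. Equation (3) implies
$$\operatorname{rank}(ER^{1,h})=d\qquad(h\in[H]).\tag{8}$$
We show that the weights for which some $E$ satisfies (2) and (8) form a null set. These conditions do not involve $U$, and they are semialgebraic in the weights and the target jointly. There are finitely many labelings. The theorems therefore follow from Lemma 4.1 and Fubini's theorem.

### D.1 Counting dimensions

Let $V_l$ be the row space of $Z_l(E)$, so that $V_l=\sum_{h\in I}V_{l-1}R^{l,h}$. Put
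$$v_l=\dim V_l,\qquad\Delta_l=bv_{l-1}-v_l\in[0,Hv_{l-1}].$$
Discarding a null set, assume that the $m\times m$ stack of the $R_O^{1,h}$ is invertible. Then (8) gives $v_0=d$ and $v_1\ge Hd$.

Partition the semialgebraic set of solutions $(E,\text{weights})$ according to the numbers $v_l$ and $r_{l,h}:=\dim(V_{l-1}R_V^{l,h})$. To bound the dimension of a part, choose $E$ first and then the weights layer by layer. At each choice, we call the codimension of the allowed set its *cost*. If a part projects onto a set of weights of positive measure, then its total cost is at most the dimension $dm$ of the space of embeddings. Suppose there is such a part.

**Cost of queries and keys.** Let $v=v_{l-1}$, and choose $v$ independent rows $Z'$ of $Z_{l-1}(E)$. The $v\times k$ matrices $P=Z'R_Q^{l,h}$ and $P'=Z'R_K^{l,h}$ depend linearly and surjectively on the weights, and (2) prescribes $PP'^\top$.

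The condition $\operatorname{rank}P=r$ has codimension $(v-r)(k-r)$. Given such a $P$, there are $vr$ independent linear conditions on $P'$. So each head costs at least
$$\min_{r\le\min(v,k)}\big(vk-r(k-r)\big)\ \ge\ \varphi_k(v):=v\min\{v,k/2\}.\tag{9}$$

**Cost of values and outputs.** Prescribing $r_{l,h}$ costs $(v_{l-1}-r_{l,h})(k-r_{l,h})$. The output matrices then send bases of the spaces $V_{l-1}R_V^{l,h}$ to $\sum_hr_{l,h}$ freely varying vectors in $\mathbb R^m$. Modulo $\rho V_{l-1}$, these vectors must span a space of dimension $v_l-\rho v_{l-1}$. The combined cost is
$$\sum_h(v_{l-1}-r_{l,h})(k-r_{l,h})+\Big(\rho v_{l-1}+\sum_hr_{l,h}-v_l\Big)(m-v_l).\tag{10}$$
The first factors in these $H+1$ products are nonnegative and sum to $\Delta_l$. If $v_l\le k$, then $m-v_l\ge k$, and (10) is at least $\Delta_l(k-v_{l-1})$.

### D.2 Proof of Theorem 4.2

By (9), $\sum_{l=0}^{L-1}\varphi_k(v_l)\le dk$. Since $\varphi_k(v_0)>0$ and $v_1\ge2d$, we must have $v_1<k/2$, and so $k>4d$. The same inequality then gives $v_l<k/2$ for every $l<L$. Thus the queries and keys of layer $l$ cost at least $Hv_{l-1}^2$.

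Adding the cost (10), we bound the cost of each layer.

- For $2\le l<L$, it is at least $Hv_{l-1}^2+\Delta_l(k-v_{l-1})\ge k\Delta_l$.
- For $l=1$, equation (8) gives $r_{1,h}=d$, so (10) equals $\Delta_1(m-v_1)$. Since $\Delta_1\le\rho d$, we have $\Delta_1v_1=\Delta_1(bd-\Delta_1)\le Hd^2$. So layer $1$ costs at least $m\Delta_1$.
- For $l=L$, it is at least $Hv_{L-1}^2$.

Define
$$y:=\frac{\Delta_1}{d}+\frac1{Hd}\sum_{l=2}^{L-1}\Delta_l .$$
Since the total cost is at most $dm$,
$$Hv_{L-1}^2\le dm(1-y).\tag{11}$$
On the other hand, $b\ge H$ gives
$$v_{L-1}=b^{L-1}d-\sum_{l=1}^{L-1}b^{L-1-l}\Delta_l\ \ge\ b^{L-1}d\,(1-y/b).\tag{12}$$
By (11), $y\le1$. Then (12) gives $v_{L-1}>0$, so in fact $y<1$. Since $b\ge2$, we have $(1-y/b)^2\ge1-y$. Substituting (12) into (11) and dividing by $d(1-y)$ yields $m\ge Hb^{2L-2}d=m^*$, contrary to the hypothesis. ∎

### D.3 Proof of Theorem 4.3

For the pruned simulator, (9) holds with $k'$ in place of $k$, and (10) is unchanged. Thus $\varphi_{k'}(v_l)\le dk$ for $l<L$. Since $9d\le k'\le k$, this gives
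$$v_l\le\max\{\sqrt{dk},\,2dk/k'\}\le k/3.$$
For $l<L$, the cost (10) is therefore at least $\frac23k\Delta_l$, so $\sum_{l<L}\Delta_l\le\frac32Hd$. Using $v_1\ge Hd$,
$$v_{L-1}\ge b^{L-3}\big(b-\tfrac32\big)Hd\ge\tfrac14b^{L-1}d .$$
The cost of the last layer now gives
$$dm\ge H\varphi_{k'}(v_{L-1})\ge\tfrac1{16}Hb^{L-1}d\,\min\{k',\,b^{L-1}d\},$$
contrary to the hypothesis. ∎
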